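# Vacillation and Dimension in Learning from Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case showed that a language learner gains power from each additional grammar among which it may vacillate in the limit, and loses none by being insensitive to the order of its data. His separating classes are self-referential. We study both phenomena for texts emitted by a stationary ergodic source over a finite alphabet, when several grammars may be correct for one source.

The main theorem covers every problem in which correctness depends on finitely many word frequencies, confined to a compact set $Q$ interior to their range. It characterizes, by closed covers of $Q$, when almost every run can end with at most $b$ correct grammars, drawn from a list of at most $m$ that depends only on the source. It follows that naming a most frequent letter out of $n+1$ requires vacillation among $n+1$ answers. Estimating the frequencies requires no vacillation, but at fine accuracy the least list size is exactly $\dim Q+1$. For letter frequencies, a learner that ignores order must vacillate among that many estimates. These lower bounds hold for noncomputable learners and for sources that are stationary codings of independent trials.

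The main tool is a locking lemma for a whole compact family of sources. It also shows that a learner with a single, nonrandom final grammar on every ergodic source gives the same grammar on a dense set of sources. In contrast, lists of two grammars suffice to learn every ergodic source to within any fixed positive excess cross-entropy.

# 1 Introduction

In Gold's model [Gol67], a learner reads an infinite text and conjectures a grammar after each item. It succeeds if its conjectures settle on one correct grammar. Case [Cas99] allowed the conjectures to vacillate forever among at most $b$ correct grammars, and proved two main results.

1. *Vacillation adds power.* Some classes are learnable with $n+1$ final grammars but not with $n$.
2. *Order does not matter.* Without loss of power, a learner may attend only to the set and number of its data. It may simultaneously be *weakly $b$-ary order independent*: its final grammars, over all texts for a language, come from one list of $b$.

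The first result depends on the learner being computable, since an unrestricted learner could replace each conjecture by the least equivalent grammar. Its proof uses self-reference. Case's concern was whether such results bear on actual learning. He proposed the informal thesis that self-referential witnesses foretell natural ones, and he asked whether sensitivity to order matters for children.

We take up these questions for statistical data. The text is emitted by an unknown stationary ergodic source, a model considered for language acquisition in [Cla01, §4.5]. Its letters may be thought of as sentence types. Frequencies converge, but successive letters may be dependent, and no rate of convergence is known. Consider two tasks on an alphabet of $n+1$ letters:

- name a most frequent letter;
- name a letter of frequency greater than $\varepsilon$, where $0<\varepsilon<1/(n+1)$.

The first is an instance of choosing a best-fitting grammar out of $n+1$ stochastic grammars. It requires vacillation among $n+1$ answers. The second needs no vacillation. Yet every convergent learner for it has a source on which its final answer is *uniformly distributed* over all $n+1$ letters (Theorem 2). Infinitely much data does not bring two copies of the learner into agreement.

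The main theorem (Theorem 1 in Section 3) explains both examples. It applies when correctness depends on a finite vector of frequencies lying in a compact set $Q$ interior to its range. Suppose a run may have $b$ final grammars, and the runs on one source may have $m$ in all. Such a learner exists exactly when $Q$ has a finite cover by closed sets, each with a grammar correct throughout it, such that

- every point has a neighborhood covered by at most $b$ of the sets, and
- every point belongs to at most $m$ of the sets.

So the analog of Case's first result holds, with natural witnesses and for all learners. The analog of his second result fails, and Lebesgue's covering dimension measures the failure (Corollary 3 and Theorem 3). Section 5 also treats the usual criterion of language modeling, nearly optimal cross-entropy, over all ergodic sources. There the least list size is two (Theorem 5).

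Several lines of earlier work are close. Learning in the limit from independent or Markov data is studied in [Cov73, Ang88, VC17]. Dembo and Peres [DP94] gave topological criteria for testing with independent data, and Nobel [Nob06] studied testing for ergodic data. Ornstein and Weiss [OW90, OW07] and Ryabko [Rya10] proved impossibility theorems for ergodic sources by modifying a source on successively longer time scales. We use that device too. Those theorems concern questions with a unique answer.

For *finite independent samples*, short lists of answers are studied under the name of list replicability [CMY23, DPVV23]. In particular, estimating $d$ coin biases requires lists of size $d+1$ [DPVV23]. That bound uses the continuity of a finite experiment in its parameters, and it disappears in the limit (Proposition 1). Our main technical step, Lemma 3 in Section 4, restores continuity *in the limit* by choosing a suitable family of dependent sources. List identification [CPT26] is a different criterion, in which only one member of each output list need be correct.

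# 2 Preliminaries

$\mathbf N$ is the set of natural numbers, and $\Sigma$ is a finite alphabet with at least two letters. A *text* is an element $T$ of $\Sigma^{\mathbf N}$, and $T[n]$ is its prefix of length $n$. Texts carry the product topology.

A *source* is a shift-invariant probability measure on texts. It is *ergodic* if every shift-invariant event has probability 0 or 1. Sources carry the weak topology, in which convergence means convergence of the probability of each word.

**Definition 1** A *learning function* is any map $\mathbf F:\Sigma^*\to\mathbf N$. Its values are called *grammars*. $\mathbf F(T)$ is the set of $p$ such that $\mathbf F(T[n])=p$ for infinitely many $n$. We write $\mathbf F(T){\Downarrow}$ if $\mathbf F$ outputs only finitely many distinct grammars on $T$.

Below, $b$ is a positive integer, and $m\ge b$ is an integer or $\infty$.

**Definition 2** Suppose it is specified which grammars are correct for a source $\mu$. Then $\mathbf F$ *$(b,m)$-identifies* $\mu$ if there is a set $D$ of at most $m$ correct grammars such that, for $\mu$-almost every $T$,
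$$\mathbf F(T){\Downarrow},\qquad \operatorname{card}(\mathbf F(T))\le b,\qquad \mathbf F(T)\subseteq D.$$

Thus $b$ bounds vacillation, and $m$ is the bound in weak order independence. Gold's criterion corresponds to $(1,\infty)$.

A *statistic* is a map $\theta(\mu)=\int u(T[k])\,d\mu(T)$, where $u:\Sigma^k\to\mathbb R^d$. Its range $\Theta$ over all sources is compact and convex. Interiors and neighborhoods in $\Theta$ are taken in its affine hull. For *letter frequencies*, $\Theta$ is the simplex of probability vectors on $\Sigma$.

Let $\hat\theta(T[n])$ be the average of $u$ over the subwords of length $k$ in $T[n]$, with an arbitrary value for $n<k$. If $\mu$ is ergodic, then $\hat\theta(T[n])\to\theta(\mu)$ almost surely.

**Definition 3** A *problem* consists of a statistic $\theta$, a nonempty compact set $Q$ in the interior of $\Theta$, and arbitrary sets $A_p\subseteq Q$ for $p\in\mathbf N$. Grammar $p$ is *correct* for $\mu$ if $\theta(\mu)\in A_p$. The problem belongs to $\mathbf{ErgFex}_{b,m}$ if one learning function $(b,m)$-identifies every ergodic $\mu$ with $\theta(\mu)\in Q$.

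Our lower bounds use only the following sources. Let $\Omega=[0,1]^{\mathbf N}$, with product Lebesgue measure $P$ and left shift $S$.

**Definition 4** A *code* is a measurable map $f:\Omega\to\Sigma$. The *coded source* $\mu_f$ is the distribution of $f(\omega),f(S\omega),f(S^2\omega),\ldots$.

Coded sources are mixing, hence ergodic. We identify codes that agree almost everywhere. They then form a complete metric space $\mathcal C$ under $\rho(f,g)=P(f\ne g)$. The codes depending on finitely many coordinates are dense in $\mathcal C$.

Write $\theta(f)$ for $\theta(\mu_f)$ and $E_f\varphi$ for $\int\varphi\,d\mu_f$. If $\varphi$ takes values in $[0,1]$ and depends only on the first $n$ letters, then
$$|E_f\varphi-E_g\varphi|\le n\,\rho(f,g).\tag{1}$$
In particular, $\theta$ is Lipschitz on $\mathcal C$.

**Definition 5** An indexed cover of $Q$ has *order* at most $m$ if each point lies in at most $m$ of its members. It has *local size* at most $b$ if each point has a neighborhood in $Q$ covered by at most $b$ of its members. A *closed cover for a problem* is a cover of $Q$ by finitely many closed sets $C_p\subseteq A_p$.

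A finite closed cover of order at most $m$ also has local size at most $m$. We use three classical facts.

- Each finite open cover of a compact metric space has a closed shrinking whose interiors still cover.
- For compact metric $Q$, the following are equivalent [Eng78]: $\dim Q\le n$; each finite open cover has an open shrinking of order at most $n+1$; there are finite closed covers of order at most $n+1$ whose members have arbitrarily small diameter.
- If closed sets $C_0,\ldots,C_n$ cover an $n$-simplex, and each $C_i$ misses the $i$-th facet, then they have a common point. This is the KKM theorem [KKM29].

# 3 Results on Vacillation and Dimension

The proofs of the two theorems in this section depend on Section 4 and are deferred to Section 6.

**Theorem 1** *For every problem and all $b\le m$, the following are equivalent.*

1. *The problem is in $\mathbf{ErgFex}_{b,m}$.*
2. *Some learning function $(b,m)$-identifies every coded source $\mu$ with $\theta(\mu)\in Q$.*
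3. *The problem has a closed cover of local size at most $b$ and order at most $m$.*

For the examples of Section 1, let $n\ge1$, $\Sigma=\{0,\ldots,n\}$ and $0<\varepsilon<1/(n+1)$. Let $\theta$ be the letter frequencies, and let $Q$ be the simplex of probability vectors with all $x_i\ge\varepsilon$. Define two problems by
$$\mathrm{Max}_{n+1}:\ A_i=\{x\in Q\mid x_i=\max\nolimits_j x_j\},\qquad 
\mathrm{Freq}_{n+1}:\ A_i=\{x\in Q\mid x_i>\varepsilon\}.$$
In both, $A_p=\emptyset$ for $p>n$.

**Corollary 1**

1. $\mathrm{Max}_{n+1}\in\mathbf{ErgFex}_{n+1,n+1}-\mathbf{ErgFex}_{n,\infty}$.
2. $\mathrm{Freq}_{n+1}\in\mathbf{ErgFex}_{1,n+1}-\mathbf{ErgFex}_{n,n}$.

*Both memberships are witnessed by computable learning functions.*

*Proof.* For $\mathrm{Max}_{n+1}$, output a letter seen most often so far. For the lower bound, note that each neighborhood of the uniform vector contains, for every $i$, a point at which only $i$ is correct. So every closed cover has local size $n+1$.

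For $\mathrm{Freq}_{n+1}$, fix a rational $\varepsilon'$ strictly between $\varepsilon$ and $1/(n+1)$. Keep the current letter until its observed frequency falls below $\varepsilon'$, and then switch to a letter seen most often. The observed frequencies converge, so there are finitely many switches, and the last letter is correct. For the lower bound, each $A_i$ misses the facet $x_i=\varepsilon$. By the KKM theorem, every closed cover has order $n+1$. □

The whole two-parameter hierarchy follows.

**Corollary 2** $\mathbf{ErgFex}_{b,m}\subseteq\mathbf{ErgFex}_{b',m'}$ *if and only if* $b\le b'$ *and* $m\le m'$.

Now let $\theta$ and $Q$ be arbitrary, as in Definition 3. Let $\mathrm{Est}_\varepsilon$ be the problem of naming a rational vector at distance less than $\varepsilon$ from $\theta(\mu)$.

**Corollary 3** *Let $n=\dim Q$.*

1. *Every problem on $Q$ in $\mathbf{ErgFex}_{1,\infty}$ is in $\mathbf{ErgFex}_{1,n+1}$. This includes every $\mathrm{Est}_\varepsilon$.*
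2. *If $n\ge1$, then $\mathrm{Est}_\varepsilon\notin\mathbf{ErgFex}_{n,n}$ for all sufficiently small $\varepsilon$.*

*Proof.* A cover has local size 1 exactly when its interiors cover. Given such a cover, shrink the interiors to an open cover of order at most $n+1$. Then shrink again to closed sets whose interiors cover, and apply Theorem 1. The sets $A_p$ of $\mathrm{Est}_\varepsilon$ form an open cover, so the same argument applies to a finite subcover.

If part 2 failed, Theorem 1 would give arbitrarily fine closed covers of order at most $n$. Then $\dim Q\le n-1$. □

One might hope that all but one of the grammars on a list could be made very unlikely. The next theorem rules this out.

**Theorem 2** *Suppose that, for the problem $\mathrm{Freq}_{n+1}$, the function $\mathbf F$ $(1,\infty)$-identifies every coded source with frequencies in $Q$. Then for every probability vector $q$ on $\Sigma$, there is such a source on which the final answer of $\mathbf F$ has distribution exactly $q$.*

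All these distinctions vanish when a rate of convergence is known. The argument is standard (compare [Cov73, DP94]).

**Proposition 1** *Suppose a problem has a closed cover, and fix $e_n\to0$. One learning function $(1,1)$-identifies every $\mu$ with $\theta(\mu)\in Q$ for which, almost surely, $|\hat\theta(T[n])-\theta(\mu)|\le e_n$ for all large $n$.*

*Proof.* Output the least $p$ such that $C_p$ is within $e_n$ of $\hat\theta(T[n])$, or 0 if there is none. Eventually this is the least $p$ with $\theta(\mu)\in C_p$. □

For independent data one may take $e_n=n^{-1/3}$.

# 4 Topological Results

The locking lemma of Blum and Blum [BB75] finds, for one language, a finite sequence beyond which a learner is stable. To detect dimension we need stability for every $x\in Q$ at once, varying continuously with $x$. We obtain it by a category argument on families of codes. For category arguments on single codes, see [BKS00].

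Throughout this section, $X$ is a nonempty compact metric space. The first lemma says that slow switching among codes imitates a mixture of their sources.

**Lemma 1** *Let $s_0,\ldots,s_K:X\to\mathcal C$ and $w_0,\ldots,w_K:X\to[0,1]$ be continuous, with $\sum_iw_i=1$. For all $n\ge1$ and $\delta>0$ there is a continuous $s:X\to\mathcal C$ such that, for every $x$,*

1. $\bigl|E_{s(x)}\varphi-\sum_iw_i(x)E_{s_i(x)}\varphi\bigr|\le\delta$ *for each $[0,1]$-valued $\varphi$ depending only on the first $n$ letters, and*
2. $\rho(s(x),s_0(x))\le\sum_iw_i(x)\rho(s_i(x),s_0(x))+\delta$.

*Proof.* Let $\gamma>0$. By compactness there is an $M$ such that each $s_i(x)$ is within $\gamma$ of a code $s'_{i,x}$ depending only on $\omega_0,\ldots,\omega_{M-1}$. For $L\ge M+n$ put
$$U(\omega)=\max(\omega_L,\ldots,\omega_{2L-1})^L.$$
This variable is uniform on $[0,1]$. Also $U(S\omega)=U(\omega)$ unless the maximum of $\omega_L,\ldots,\omega_{2L}$ occurs at an end, which has probability $2/(L+1)$.

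Let $J_x(\omega)$ be the index $i$ with $\sum_{j<i}w_j(x)\le U(\omega)<\sum_{j\le i}w_j(x)$. Define
$$s(x)(\omega)=s_{J_x(\omega)}(x)(\omega).$$
The map $s$ is continuous, because
$$\rho(s(x),s(y))\le P(J_x\ne J_y)+\sum_i\rho(s_i(x),s_i(y)).$$

The index $J_x$ has distribution $w(x)$ and is independent of the family of letters $s'_{i,x}(S^t\omega)$, for $i\le K$ and $t<n$. Outside an event of probability at most $n(K+1)\gamma+2n/(L+1)$, we have
$$s(x)(S^t\omega)=s'_{J_x(\omega),x}(S^t\omega)\qquad\text{for all }t<n.$$
Together with (1), this gives clause 1 with error $n(K+2)\gamma+2n/(L+1)$. The same comparison at $t=0$ gives clause 2 with error $(K+3)\gamma$. Take $\gamma$ small and then $L$ large. □

We next arrange for the statistic to take prescribed values exactly.

First, *coded sources are dense among all sources*. Given $\mu$, use each $\omega_j$ to generate independently a mark, present with probability $\gamma$, and a sample $(Y^j_t)_{t\le0}$ of the two-sided extension of $\mu$. Put $f(\omega)=Y^j_{-j}$, where $j$ is the first marked position. Conditionally on $j\ge n$, the first $n$ letters have the distribution given by $\mu$. This condition has probability at least $1-n\gamma$.

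Now fix $\theta$ and a compact $Q$ interior to $\Theta$. By density and compactness, there are $\kappa>0$ and finitely many codes $g_j$ such that the convex hull of the $\theta(g_j)$ contains the closed $\kappa$-neighborhood of $Q$. Triangulating this polytope gives continuous convex weights $v_j(y)$ with $y=\sum_jv_j(y)\theta(g_j)$. For $z\in\Theta$ and $x\in Q$, put
$$t(z,x)=\frac{|z-x|}{\kappa+|z-x|},\qquad a_j(z,x)=t(z,x)\,v_j\!\left(x+\kappa\frac{x-z}{|x-z|}\right),$$
with $a_j(x,x)=0$. These functions are continuous, and
$$\sum_ja_j=t\le\frac{|z-x|}{\kappa},\qquad (1-t)z+\sum_ja_j\theta(g_j)=x.\tag{2}$$
A constant statistic is allowed. In that case $\Theta=Q$ is a point, and all these weights vanish.

**Definition 6** Fix a continuous $\tau:X\to Q$. A *section* is a continuous $s:X\to\mathcal C$ with $\theta(s(x))=\tau(x)$ for every $x$.

The sections form a complete metric space under the uniform distance.

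**Lemma 2** *Let $e>0$. If $s:X\to\mathcal C$ is continuous and $|\theta(s(x))-\tau(x)|\le e$ for all $x$, then some section is within uniform distance $4e/\kappa$ of $s$. In particular, sections exist.*

*Proof.* Apply Lemma 1, with $n=k$, to $s_0=s$ and the constant maps $g_j$. Use the weights $1-t$ and $a_j$, evaluated at $(\theta(s(x)),\tau(x))$. By (2), for small $\delta$ the new map has error at most $e/2$ and is within $2e/\kappa$ of $s$. Repeat with $e/2,e/4,\ldots$, and take the uniform limit. □

Here is the locking lemma for families.

**Lemma 3** *Let $\Phi$ be a countable set of lower semicontinuous functions from texts to $[0,1]$. Call a code $f$* steady *if, for every $\varphi\in\Phi$, the map $g\mapsto E_g\varphi$ on $\mathcal C$ is continuous at $f$. Then the sections all of whose values are steady are dense among the sections.*

*Proof.* Fix $\varphi\in\Phi$ and write $c(f)=E_f\varphi$. The function $\varphi$ is an increasing limit of $[0,1]$-valued functions $\varphi_n$ depending on the first $n$ letters. Put $c_n(f)=E_f\varphi_n$. Then $c=\sup_nc_n$, so $c$ is lower semicontinuous by (1).

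Each discontinuity point of $c$ therefore belongs, for some rationals $0\le\alpha<\beta$, to the closed set
$$B=\{f\mid c(f)\le\alpha\}\cap\overline{\{f\mid c(f)>\beta\}}.$$
Over all $\varphi$, $\alpha$ and $\beta$ there are countably many such sets. The sections whose range misses $B$ form an open set, since $X$ is compact. By Baire's theorem, it suffices to show that this open set is dense. We may assume $B\ne\emptyset$.

Let $s$ be a section. Choose $0<\eta<1$ with $(1-\eta)^2\beta>\alpha$, and let $0<r\le\eta/3$. We shall find a section within $4r$ of $s$ that misses $B$. The plan is to move each value near $B$ toward nearby codes with $c>\beta$. A value moved most of the way will have $c>\alpha$. A value moved less will not travel far enough to reach $B$.

Use the equivalent metric
$$\rho'(f,g)=\rho(f,g)+|\theta(f)-\theta(g)|/\kappa.$$
Put $\Delta(x)=\rho'(s(x),B)$ and $Y=\{x\mid\Delta(x)\le2r\}$. If $Y$ is empty, $s$ already misses $B$.

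Every point of $B$ is a limit of codes with $c>\beta$. So for each $x\in Y$ there is a code $f$ with $c(f)>\beta$ and
$$\rho'(s(x),f)<\Delta(x)+\eta r/2.\tag{3}$$
For fixed $f$, condition (3) is open in $x$. Hence there are finitely many such codes $f_i$, and a continuous partition of unity $(\psi_i)$ on $Y$, such that $f_i$ satisfies (3) wherever $\psi_i(x)>0$. Fix $n\ge k$ with $c_n(f_i)>\beta$ for all $i$.

For $x\in Y$, let $z(x)=\sum_i\psi_i(x)\theta(f_i)$, and evaluate $t$ and $a_j$ at $(z(x),\tau(x))$. By (2) and (3),
$$t+\sum_i\psi_i\,\rho(s(x),f_i)\ \le\ \sum_i\psi_i\,\rho'(s(x),f_i)\ \le\ \Delta(x)+\eta r/2\ \le\ 3r.$$
In particular $t\le\eta$. Give weight $(1-t)\psi_i$ to $f_i$ and weight $a_j$ to $g_j$. These weights sum to 1, and with respect to them

- the average of $\theta$ is $\tau(x)$;
- the average $\rho$-distance from $s(x)$ is at most $\Delta(x)+\eta r/2$;
- the average of $c_n$ is at least $(1-\eta)\beta$.

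Let $\lambda(x)=\max(0,\min(1,2-\Delta(x)/r))$. Multiply the weights by $\lambda(x)$, and give the remaining weight $1-\lambda(x)$ to $s(x)$. Since $\lambda$ vanishes where $\Delta\ge2r$, this defines continuous weights on all of $X$. The average of $\theta$ is still $\tau(x)$.

Apply Lemma 1 with these weights and $s_0=s$. The error in $\theta$ can be made arbitrarily small. Lemma 2 then removes it by an arbitrarily small change, which by (1) changes $c_n$ arbitrarily little. So for every $\delta>0$ there is a section $s^*$ with
$$\rho(s^*(x),s(x))\le\lambda(x)\bigl(\Delta(x)+\eta r/2\bigr)+\delta,\tag{4}$$
$$c_n(s^*(x))\ge\lambda(x)(1-\eta)\beta-\delta.\tag{5}$$
Take $\delta$ smaller than both $\eta r/2$ and $(1-\eta)^2\beta-\alpha$.

*Case 1: $\lambda(x)\ge1-\eta$.* By (5), $c(s^*(x))>\alpha$. So $s^*(x)\notin B$.

*Case 2: $\lambda(x)<1-\eta$.* Then $\Delta(x)>r$. The codes $s^*(x)$ and $s(x)$ have the same statistic, so (4) gives
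$$\rho'(s^*(x),s(x))\le(1-\eta)\Delta(x)+\eta r/2+\delta<\Delta(x).$$
Again $s^*(x)\notin B$.

Finally, (4) shows that $s^*$ is within $4r$ of $s$. □

Associate with a learning function $\mathbf F$ the countably many open events
$$G_{p,N}=\{T\mid(\exists n\ge N)\ \mathbf F(T[n])=p\},\qquad H_{D,N}=\{T\mid(\exists n\ge N)\ \mathbf F(T[n])\notin D\},$$
where $D$ is finite. Their indicators are lower semicontinuous.

**Definition 7** A *locking family* for $\mathbf F$ is a family $(\mu_x)_{x\in Q}$ of coded sources, with $\theta(\mu_x)=x$, such that the probability of each $G_{p,N}$ and each $H_{D,N}$ is continuous in $x$.

Lemma 3, with $X=Q$ and $\tau$ the identity, gives the following.

**Corollary 4** *Every learning function has a locking family.*

For a locking family, put
$$\pi_p(x)=\mu_x\{T\mid p\in\mathbf F(T)\}=\inf_N\mu_x(G_{p,N}).\tag{6}$$
As an infimum of continuous functions, $\pi_p$ is upper semicontinuous.

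**Lemma 4** *Suppose $\mathbf F$ $(b,m)$-identifies every member of a locking family for $\mathbf F$. Then the problem has a closed cover of local size at most $b$ and order at most $m$.*

*Proof.* Fix $x\in Q$. Under $\mu_x$, almost every text lies outside some $H_{D,N}$ with $\operatorname{card}(D)\le b$. By countability, there are such a set $D_x$, an $N_x$ and a $\gamma_x>0$ with
$$\mu_x(H_{D_x,N_x})<1-\gamma_x.$$
The same inequality holds for $\mu_y$, for all $y$ in a neighborhood $V_x$ of $x$. Outside $H_{D_x,N_x}$, some member of $D_x$ is output infinitely often. So each $y\in V_x$ has $\pi_p(y)\ge\gamma_x/b$ for some $p\in D_x$.

Choose finitely many $V_x$ covering $Q$, and let $\gamma$ be the least of the corresponding $\gamma_x/b$. For $p$ in the union of the corresponding $D_x$, put
$$C_p=\{y\mid\pi_p(y)\ge\gamma\}.$$
These sets are closed, and they cover $Q$ with local size at most $b$. If $y\in C_p$, then $p$ is a final grammar with positive $\mu_y$-probability. Hence $y\in A_p$, and for each $y$ there are at most $m$ such $p$. □

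# 5 Order Insensitive Learning Functions

The counterpart here of Case's partly set-driven learner sees only how often each letter has occurred.

**Definition 8** $\mathbf F$ is *count-driven* if $\mathbf F(\sigma)=\mathbf F(\sigma')$ whenever $\sigma'$ is a permutation of $\sigma$.

**Theorem 3** *For a problem whose statistic is the letter frequencies, the following are equivalent.*

1. *Some count-driven function $(b,\infty)$-identifies every ergodic source with frequencies in $Q$.*
2. *Some count-driven function $(b,\infty)$-identifies every coded source with frequencies in $Q$.*
3. *The problem has a closed cover of order at most $b$.*

By Theorem 1, clause 3 says that the problem is in $\mathbf{ErgFex}_{b,b}$. Thus, for small $\varepsilon$, a count-driven learner for $\mathrm{Est}_\varepsilon$ must vacillate among $\dim Q+1$ grammars. A learner sensitive to order needs only one.

*Proof.* Clause 1 implies clause 2. Assume clause 3. Choose a point of $Q$ nearest to the observed frequency vector, and output the least $p$ such that $C_p$ contains it. These points converge almost surely to $\theta(\mu)$. Since $C_p$ is closed, each final $p$ has $\theta(\mu)\in C_p$. This proves clause 1.

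Now let $\mathbf F$ witness clause 2. We construct a locking family on each member of which $\mathbf F(T)$ is nonrandom.

Let $\mathbf u$ be the uniform vector. Choose $\eta>0$ so small that $\tau(x)=(x-\eta\mathbf u)/(1-\eta)$ maps $Q$ into the interior of the simplex. *Adding noise* to a text means replacing each letter, independently with probability $\eta$, by a uniformly random letter. Adding noise to a coded source gives a coded source, since each $\omega_t$ can supply the extra randomness.

For an open event $G$, the probability that the noisy version of $T$ lies in $G$ is lower semicontinuous in $T$. Apply Lemma 3 to these functions for the events $G_{p,N}$ and $H_{D,N}$, with $X=Q$ and with $\tau(Q)$ as the target set. Adding noise to the resulting sources gives a locking family $(\mu_x)$.

Fix $x$ and $p$, and let $E=\{T\mid p\in\mathbf F(T)\}$. This event is invariant under permutations of finitely many positions. For $z\in(\Sigma\cup\{*\})^{\mathbf N}$ with infinitely many stars, let $\chi(z)$ be the probability of $E$ when the stars are filled by independent uniform letters. By the Hewitt–Savage zero-one law [HS55], $\chi(z)\in\{0,1\}$.

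Let $z'$ result from $z$ by starring its first $j$ positions. The distribution of the filling of $z$ is absolutely continuous with respect to that of $z'$. So $\chi(z)=\chi(z')$, and $\chi(z)$ does not depend on any finite part of $z$.

Let $Z$ be the text before noise, with stars at the positions to be replaced. Its entry $Z_t$ depends only on the independent trials at times $\ge t$. By Kolmogorov's zero-one law, $\chi(Z)$ is almost surely constant. Hence $\mu_x(E)\in\{0,1\}$.

This holds for every $p$, so $\mathbf F(T)$ is $\mu_x$-almost surely constant. Thus $\mathbf F$ $(b,b)$-identifies each $\mu_x$, and Lemma 4 gives clause 3. □

The next theorem assumes no statistic and no notion of correctness.

**Theorem 4** *Suppose that on each coded source $\mu$, the function $\mathbf F$ converges almost surely to a single grammar $p(\mu)$ depending only on $\mu$. Then $p$ is constant on a set of coded sources that is dense among all sources.*

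*Proof.* Use Lemma 3 with a constant statistic and the indicators of the events $H_{D,N}$. Taking $X$ to be a point shows that steady codes are dense in $\mathcal C$.

Let $f$ be steady and $p=p(\mu_f)$. For some $N$ we have $\mu_f(H_{\{p\},N})<1$, and the same holds for every $g$ near $f$. On such a $\mu_g$, the learner converges to $p$ with positive probability, so $p(\mu_g)=p$. The final grammar is therefore constant near each steady code.

Let $f$ and $g$ be steady. For $t\in[0,1]$, let $s(t)$ equal $g$ where $\omega_0<t$ and $f$ elsewhere. This is a path from $f$ to $g$. By Lemma 3 there are arbitrarily close paths consisting of steady codes. Along such a path the final grammar is locally constant, hence constant. For a close enough path, the grammars at its ends are $p(\mu_f)$ and $p(\mu_g)$.

So all steady codes give the same grammar. Their sources are dense among coded sources by (1), and hence among all sources. □

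We apply this to language modeling. A *Markov grammar* $q$ of order $j$ assigns positive rational conditional probabilities $q(a\mid w)$ to letters $a$, for each $w\in\Sigma^j$. Its *loss* is
$$\ell_q(\mu)=\int-\log q(T(j)\mid T[j])\,d\mu(T),$$
with logarithms in base 2. Let $h_j(\mu)$ be the conditional entropy of a letter given the preceding $j$ letters. Each $h_j$ is continuous, and $h_j$ decreases to the entropy rate $h$. Call $q$ *$\varepsilon$-correct* for $\mu$ if $\ell_q(\mu)\le h(\mu)+\varepsilon$.

**Theorem 5** *Let $\varepsilon$ be rational, with $0<\varepsilon<\log|\Sigma|$, and let the correct grammars be the $\varepsilon$-correct Markov grammars. Some computable learning function $(1,2)$-identifies every ergodic source. No learning function $(1,1)$-identifies every coded source.*

*Proof.* Suppose some function $(1,1)$-identifies every coded source. By Theorem 4, one grammar $q$ is $\varepsilon$-correct on a dense set of sources. Since $\ell_q-h$ is lower semicontinuous, $q$ is $\varepsilon$-correct for all sources.

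Generate a text by always appending the first letter of least conditional probability under $q$. This text is eventually periodic. The uniform measure on the shifts of its periodic part has entropy 0 and loss at least $\log|\Sigma|$, a contradiction.

For the positive part, we first construct Markov grammars $q_j$ with
$$\ell_{q_j}(\mu)\le h_j(\mu)+\varepsilon/2\qquad\text{for all sources }\mu.\tag{7}$$
This is a standard mixture from universal coding. A fine rational grid of transition probabilities gives a finite set $R$ of grammars of order $j$ with $\min_{r\in R}\ell_r\le h_j+\varepsilon/4$. Choose $L>j$ with $(\log|R|+j\log|\Sigma|)/L\le\varepsilon/4$.

Let $M$ be the distribution on $\Sigma^L$ obtained by choosing $r\in R$ and the first $j$ letters uniformly, and then running $r$. For $w\in\Sigma^{L-1}$ put
$$q_j(a\mid w)=\frac1L\sum_{i<L}M(a\mid\text{the last $i$ letters of }w),$$
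where $M(a\mid v)$ is the probability of $a$ after the prefix $v$. By convexity of $-\log$, stationarity and the chain rule,
$$\ell_{q_j}(\mu)\le\frac1L\int-\log M(T[L])\,d\mu\le\min_{r\in R}\ell_r(\mu)+\frac{\log|R|+j\log|\Sigma|}{L}.$$
This proves (7).

It remains to choose $j$. Let $\psi$ be 0 on $(-\infty,\varepsilon/4]$, be 1 on $[\varepsilon/2,\infty)$, and be linear between. Put
$$t(\mu)=\sum_{j\ge0}\psi(h_j(\mu)-h(\mu)),$$
a finite sum. If $h_j-h\ge\varepsilon/2$, then the first $j+1$ terms all equal 1. So by (7), $q_j$ is correct for every integer $j\ge t(\mu)$.

On every ergodic source, the Lempel–Ziv code length per letter, $\hat h_n$, converges almost surely to $h$ [ZL78, Shi96]. Let $\hat h_{j,n}$ be the least of the empirical conditional entropies of orders $0,\ldots,j$ in $T[n]$. For each $j$ it converges almost surely to $h_j$. Let $t_n$ be a nonnegative rational, computed to within $1/n$ of
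$$\sum_{j<n}\psi(\hat h_{j,n}-\hat h_n).$$
Choose $J$ with $h_J-h<\varepsilon/4$. Almost surely, all terms with $j\ge J$ vanish for large $n$. Hence $t_n\to t(\mu)$ almost surely.

The learner outputs $q_j$, keeping its current $j$ while $j-\frac32\le t_n\le j$. Initially, and whenever this fails, it resets $j$ so that $j-\frac54\le t_n\le j-\frac14$. Between resets $t_n$ moves by at least $\frac14$, so there are finitely many resets. The final $j$ lies in $[t(\mu),t(\mu)+\frac32]$. This interval contains at most two integers, and each gives a correct grammar. □

# 6 Proofs Deferred from Section 3

**Proof of Theorem 1.** Clause 1 implies clause 2, since coded sources are ergodic. Clause 2 implies clause 3 by Corollary 4 and Lemma 4.

Assume clause 3. By compactness, there are finitely many open sets $V_j$ covering $Q$, and sets $D_j$ of at most $b$ grammars, with $V_j\subseteq\bigcup_{p\in D_j}C_p$. Choose $\lambda>0$ such that every ball of radius $\lambda$ in $Q$ lies in some $V_j$.

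On input $T[n]$, let $x_n$ be a point of $Q$ nearest to $\hat\theta(T[n])$. The learner maintains an index $j$, and keeps it while $x_n\in V_j$. Initially, and whenever this fails, it chooses a $j$ such that $V_j$ contains the ball of radius $\lambda$ about $x_n$. It outputs the least $p\in D_j$ with $x_n\in C_p$.

Let $\mu$ be ergodic, with $x=\theta(\mu)\in Q$. Almost surely $x_n\to x$. Between successive choices of $j$, the point $x_n$ moves by at least $\lambda$. So $j$ is eventually constant, and there are at most $b$ final grammars.

If $p$ is final, then $x_n\in C_p$ infinitely often, and so $x\in C_p$. All final grammars thus belong to $\{p\mid x\in C_p\}$. This set depends only on $\mu$, has at most $m$ members, and contains only correct grammars. □

**Proof of Theorem 2.** Take a locking family for $\mathbf F$, and let $\pi_0,\ldots,\pi_n$ be as in (6). Then $\pi(x)$ is the distribution of the final answer on $\mu_x$. The functions $\pi_i$ are upper semicontinuous and sum to 1, so they are continuous. Also $\pi_i=0$ on the facet $x_i=\varepsilon$, where $i$ is incorrect.

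Suppose first that every $q_i$ is positive. The closed sets $\{x\mid\pi_i(x)\ge q_i\}$ cover $Q$, and the $i$-th set misses the $i$-th facet. By the KKM theorem they share a point $x$, and there $\pi(x)=q$. Since $\pi(Q)$ is compact, it contains the remaining probability vectors too. □

# 7 Concluding Remarks

For estimating letter frequencies finely, Corollary 3 and Theorem 3 offer a choice. A learner can ignore order, and then on some sources it vacillates among at least $\dim Q+1$ grammars. Or it can hold to its earlier conjectures and converge, and then on some sources different runs end with at least that many different grammars. In Case's model, either form of insensitivity to order is free.

Little dependence is needed for the lower bounds. For letter frequencies, the independent sources form a section, and Lemma 3 is a density statement. So the hard sources can be obtained from independent data by altering an arbitrarily small proportion of the letters.

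The results have three limits. First, Corollary 1 supports Case's informal thesis in a statistical model. It does not supply a natural class of r.e. languages separating his original criteria. Second, Theorem 1 needs $Q$ to be interior to $\Theta$. On the boundary, for example, one can decide in the limit whether a frequency is exactly zero. Third, the sources given by Lemma 3 need not be computable. Case proved that restricting to computable texts does not help a computable vacillating learner. We leave open the corresponding characterization for computable learners and computable ergodic sources.
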